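# On the Guarantees of Weighted Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock and Nielsen showed that a clustering algorithm which reweights its points as in boosting can turn progress on the weighted data into progress on the original data. This paper gives a short, self-contained proof of their guarantees. One bound on the slope of the normalization coefficient handles all their choices of step. The logarithm of the weight update then gives the global and the local bounds on the loss. No hypothesis is added, and two conclusions become stronger: an error term $D$ is replaced by $\ln(1+D)$, and the guaranteed decrease of the loss becomes half the sum of the advantages.

**Index Terms**—Clustering, boosting, multiplicative weights, information divergence.

## 1 Introduction

Boosting algorithms maintain a distribution over the data and move it toward the points on which the last round did poorly [1], [2]. Similar behavior was observed in clustering algorithms such as harmonic means [3], [4]. Nock and Nielsen turned the resemblance into a general scheme [5], [6], which applies to k-means, fuzzy k-means, EM, and harmonic means.

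Their main result is not displayed as a single theorem. It consists of Lemmas 4, 7, 8, and 9 of [6], with their consequences (26) and (28), and it has four parts:

1. a nonzero advantage makes the normalization coefficient smaller than one by a definite amount,
2. these coefficients control the unweighted loss from above and below,
3. the unweighted loss decreases when the steps are negative and nonincreasing, and
4. the proportion of points that fail to improve is exponentially small.

The proof in [6] is the only one we know for this set of statements. It locates the optimal step, bounds the normalization coefficient by a separate optimization, and reconciles the two by cases. It then imports a reverse arithmetic-geometric inequality [7] and runs an induction that uses its hypothesis twice at each step.

The purpose of this paper is to replace that argument by two observations. First, the slope estimate that locates the optimal step can be integrated, and it then bounds the normalization coefficient too. Second, the quantity bounded by the induction is exactly the current loss plus a multiple of an information divergence. Written this way, it decreases for a one-line reason.

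The tools are classical. The identity linking a multiplicative update to a change in divergence underlies the work of Kivinen and Warmuth [8] and Freund and Schapire [9]. Balsubramani [10] develops it in exact form for variable steps, and this is the closest general framework to Section 3.2. Telescoping a divergence divided by a monotone step is familiar from online gradient descent [11]. Our Lemma 1 is a case of the Kantorovich inequality [12], and the counting argument for the fourth part goes back to [1]. The two closed-form steps, with bounds on their normalization coefficients, are those of Schapire and Singer [2] and Collins et al. [13]. The factor $1/2$ that we obtain corresponds to the half-margin guarantee of AdaBoost [14], [15], [16]. Our contribution is the shorter derivation and the two sharper bounds for the clustering scheme. No result of these papers is assumed.

Section 2 fixes the notation. Section 3 states and proves the theorem. Section 4, which the proof does not need, shows that the factor $1/2$ is optimal for general losses. Section 5 concludes.

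## 2 Definitions and Preliminaries

There are $n$ points, and $\mathbf u$ is the uniform distribution over them. At round $t\ge 0$, point $i$ has a loss $\ell_{t,i}\in\mathbb R$. We write $\ell_t(\mathbf w)=\sum_i w_i\ell_{t,i}$. The losses are arbitrary, so the results apply to every clustering algorithm considered in [6].

**Definition 1.** *The loss variations at round $t$ are $d_{t,i}=\ell_{t+1,i}-\ell_{t,i}$. Given real steps $\hat c_0,\hat c_1,\ldots$, the weights are defined by $\mathbf w_0=\mathbf u$ and*

$$w_{t+1,i}=\frac{w_{t,i}\,e^{-\hat c_td_{t,i}}}{\hat Z_t},\qquad \hat Z_t=Z_t(\hat c_t),\qquad Z_t(c)=\sum_i w_{t,i}\,e^{-cd_{t,i}}. \tag{1}$$

*The advantage at round $t$ is $\gamma_t=-\sum_i w_{t,i}d_{t,i}$.*

Let $\overline d_t=\max_i|d_{t,i}|$ and $s_t=\sum_i w_{t,i}|d_{t,i}|$, so that $|\gamma_t|\le s_t\le\overline d_t$. When $|\gamma_t|<\overline d_t$, three steps are of interest:

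$$\tilde c_t=-\frac1{\overline d_t}\operatorname{artanh}\frac{\gamma_t}{\overline d_t},\qquad c_t^\circ=-\frac1{\overline d_t}\operatorname{artanh}\frac{\gamma_t}{s_t},\qquad c_t^*=\arg\min_c Z_t(c). \tag{2}$$

The first is the closed form (20) of [6]. The second is the endpoint nearer to zero of the search interval (19) of [6]. The third, written $c_t$ there, is the target of the dichotomic search. The function $Z_t$ is strictly convex, and $c_t^*$ is finite if the $d_{t,i}$ take both signs. Otherwise we put $c_t^\circ=c_t^*=-\operatorname{sign}(\gamma_t)\cdot\infty$.

**Definition 2.** *A real number is admissible at round $t$ if $|\gamma_t|<\overline d_t$ and it lies between $\tilde c_t$ and $c_t^*$, endpoints included.*

Finally, for $T\ge0$, let

$$A_{T,i}=\hat c_0\ell_{0,i}+\sum_{t=1}^T(\hat c_t-\hat c_{t-1})\ell_{t,i},\qquad A_T=\frac1n\sum_iA_{T,i},$$

$$B_T=\sum_{t=0}^T\ln\frac1{\hat Z_t},\qquad D_T=\frac{(\max_iw_{T,i}-\min_iw_{T,i})^2}{4\max_iw_{T,i}\,\min_iw_{T,i}}.$$

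In particular, $A_0=\hat c_0\ell_0(\mathbf u)$. This is the value used in the proofs of [6], where it is misprinted as $\hat c_0$.

## 3 A Short Analysis of the Weighting Scheme

**Theorem 1.** *The following hold for all $t,T\ge0$.*

1. *Suppose $|\gamma_t|<\overline d_t$. Then the sequence $0,\tilde c_t,c_t^\circ,c_t^*$ is monotone, and every admissible $c$ satisfies*

$$\ln\frac1{Z_t(c)}\ \ge\ \frac{|\gamma_t\tilde c_t|}2\ \ge\ \frac{\gamma_t^2}{2\overline d_t^{\,2}}. \tag{3}$$

2. *For arbitrary steps,*

$$A_T+B_T\ \le\ \hat c_T\ell_{T+1}(\mathbf u)\ \le\ A_T+B_T+\ln(1+D_{T+1}). \tag{4}$$

3. *Suppose $\hat c_T\le\cdots\le\hat c_0<0$. Then*

$$\ell_{T+1}(\mathbf u)\ \le\ \frac{A_T+B_T}{\hat c_T}\ \le\ \ell_0(\mathbf u)+\sum_{t=0}^T\frac1{\hat c_t}\ln\frac1{\hat Z_t}. \tag{5}$$

   *If, in addition, $\hat c_t=\tilde c_t$ for all $t\le T$, then*

$$\ell_{T+1}(\mathbf u)\ \le\ \ell_0(\mathbf u)-\frac12\sum_{t=0}^T\gamma_t. \tag{6}$$

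4. *Suppose $\hat c_T<0$. The proportion of points $i$ such that*

$$e^{-\ell_{T+1,i}}\ \le\ \left(e^{-\ell_{0,i}}\right)^{\hat c_0/\hat c_T}\prod_{t=1}^T\left(e^{-\ell_{t,i}}\right)^{(\hat c_t-\hat c_{t-1})/\hat c_T} \tag{7}$$

   *is at most $\prod_{t=0}^T\hat Z_t$. If all steps are admissible, this product is at most $\exp\bigl(-\sum_{t=0}^T\gamma_t^2/(2\overline d_t^{\,2})\bigr)$.*

Sections 3.1 and 3.2 contain the whole proof.

### 3.1 The Normalization Coefficient

**Proof of Part 1.** We omit the index $t$. Dividing the variations by $\pm\overline d$ and multiplying the steps by the same number leaves the claim unchanged. We may therefore assume $\overline d=1$ and $0\le\gamma<1$.

Let $f(a)=Z(-a)$ and $\alpha=-\tilde c=\operatorname{artanh}\gamma$. For $a\ge0$ and $|x|\le1$, we have $xe^{ax}\le xe^{a\operatorname{sign}x}=|x|\sinh a+x\cosh a$. Hence

$$f'(a)=\sum_iw_id_ie^{ad_i}\ \le\ s\sinh a-\gamma\cosh a. \tag{8}$$

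The right-hand side is nonpositive as long as $\tanh a\le\gamma/s$. Since $f$ is strictly convex and $s\le1$, this gives the ordering $0\le\alpha\le-c^\circ\le-c^*$.

As $f$ decreases up to $-c^*$, every admissible $c$ has $Z(c)\le f(\alpha)$. Integrating (8), with $f(0)=1$ and $s\le1$, we get

$$f(\alpha)\le\cosh\alpha-\gamma\sinh\alpha=\frac1{\cosh\alpha}.$$

Finally, $\tanh$ is concave on $[0,\alpha]$ and $\gamma=\tanh\alpha\le\alpha$, so

$$\ln\frac1{Z(c)}\ \ge\ \ln\cosh\alpha=\int_0^\alpha\tanh a\,da\ \ge\ \frac{\gamma\alpha}2\ \ge\ \frac{\gamma^2}2.\qquad\square$$

### 3.2 Global and Local Improvement of the Clustering

Let $K_{t,i}=-\ln(nw_{t,i})$ and $K_t=\frac1n\sum_iK_{t,i}$. Thus $K_t$ is the information divergence $\mathrm{KL}(\mathbf u\,\|\,\mathbf w_t)$, and $K_{0,i}=0$. Taking logarithms in (1) gives

$$\hat c_t(\ell_{t+1,i}-\ell_{t,i})=\ln\frac1{\hat Z_t}+K_{t+1,i}-K_{t,i}. \tag{9}$$

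Over $0\le t\le T$, the left-hand sides add up to $\hat c_T\ell_{T+1,i}-A_{T,i}$. Therefore

$$\hat c_T\ell_{T+1,i}=A_{T,i}+B_T+K_{T+1,i}. \tag{10}$$

We need just one estimate.

**Lemma 1.** *For every $t\ge0$, we have $0\le K_t\le\ln(1+D_t)$.*

**Proof.** The numbers $x_i=nw_{t,i}$ have arithmetic mean $1$ and geometric mean $e^{-K_t}$. Let $m$ and $M$ be their minimum and maximum. From $(M-x_i)(x_i-m)\ge0$ we get $1/x_i\le(M+m-x_i)/(Mm)$. The arithmetic-geometric mean inequality, applied to the $x_i$ and to their reciprocals, now yields

$$1\le e^{K_t}\le\frac1n\sum_i\frac1{x_i}\le\frac{M+m-1}{Mm}\le\frac{(M+m)^2}{4Mm}=1+D_t.\qquad\square$$

**Proof of Part 2.** Average (10) over $i$ and apply Lemma 1. □

**Proof of Part 3.** Put $U_t=(A_t+B_t)/\hat c_t$ and $U_{-1}=\ell_0(\mathbf u)$. Averaging (10), and then (9), over $i$ gives

$$U_t=\ell_{t+1}(\mathbf u)+\frac{K_{t+1}}{|\hat c_t|}=\ell_t(\mathbf u)+\frac{K_t}{|\hat c_t|}+\frac1{\hat c_t}\ln\frac1{\hat Z_t}\ \le\ U_{t-1}+\frac1{\hat c_t}\ln\frac1{\hat Z_t}. \tag{11}$$

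The inequality holds because $K_t\ge0$ and $|\hat c_t|\ge|\hat c_{t-1}|$ or, for $t=0$, because $K_0=0$. The first equality shows that $\ell_{T+1}(\mathbf u)\le U_T$, and summing (11) gives the rest of (5). If $\hat c_t=\tilde c_t<0$, then (3) makes the last term of (11) at most $-\gamma_t/2$, which proves (6). □

**Proof of Part 4.** As $\hat c_T<0$, condition (7) says that $\hat c_T\ell_{T+1,i}\le A_{T,i}$. By (10), this means $w_{T+1,i}\ge e^{B_T}/n$. The weights sum to one, so at most $ne^{-B_T}=n\prod_t\hat Z_t$ points satisfy it. The last assertion follows from (3). □

### 3.3 Finishing Up: Comparison with the Original Analysis

We check that Theorem 1 contains the statements of [6].

- **Lemma 4 of [6]** bounds $Z_t(c)$ by $\exp(-\gamma_t^2/(2\overline d_t^{\,2}))$ for $c$ between $c_t^\circ$ and $c_t^*$. Its proof also covers $\tilde c_t$. By Part 1, all these steps are admissible, for either sign of $\gamma_t$, and (3) applies.
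- **Lemma 7 of [6]** is (4) with $D_{T+1}$ in place of the smaller quantity $\ln(1+D_{T+1})$.
- **Lemma 8 of [6]** is the second inequality of (5). Its steps are nonpositive, and must be nonzero because the statement divides by them.
- **Display (26) of [6]** guarantees a decrease of $(\gamma_t/2)\,r_t/\operatorname{artanh}r_t\ge(\gamma_t/2)(1-r_t)$ for each round, summed over the rounds, where $r_t=\gamma_t/\overline d_t$. This follows from (6), since $r\le\operatorname{artanh}r\le r/(1-r)$ on $(0,1)$.
- **Lemma 9 of [6]** is Part 4. Its hypothesis $\gamma_T>0$ gives $\hat c_T<0$ for the steps used there. When all steps are equal, (7) reads $e^{-\ell_{T+1,i}}\le e^{-\ell_{0,i}}$, and we obtain **display (28) of [6]**.

Table 1 shows where the work is saved. Estimate (8) appears in [6], as (17) and (18), but only at the point $c_t^*$. Using it on the whole half-line is what removes the other steps in the first row.

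**TABLE 1. Synthesis of the Two Proofs**

| Part | Proof in [6] | Proof above |
|---|---|---|
| 1 | Localization of the root, a chord inequality, minimization of the resulting bound, and comparison of the steps by cases | Inequality (8) and its integral |
| 2 | Jensen's inequality and the reverse inequality quoted from [7] | The average of (10), with Lemma 1 proved in full |
| 3 | An induction through four displays, using Lemma 7 and, twice, the induction hypothesis | The telescoping line (11) |
| 4 | An exponential bound on an indicator | Essentially the same count, read from (10) |

## 4 An Example: The Factor 1/2 Is Optimal

The following construction is in the spirit of the bounded-edge analysis of AdaBoost in [16]. It concerns general loss sequences, and we do not claim that a particular clustering algorithm produces it.

Take $n=2$, fix $0<r<1/2$, and let $\alpha=\operatorname{artanh}r$. At each round, let $p\ge1/2$ be the larger weight. Give variation $-1$ to a point of weight $p$, give variation $y=(p-r)/(1-p)$ to the other point, and use the step $\tilde c_t$. The advantage is then $\gamma_t=r$.

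We claim that $p\le(1+r)/2$ at every round or, equivalently, that $\ln(p/(1-p))\le2\alpha$. This is true initially. When it holds, we have $1-2r\le y\le1$, so $\overline d_t=1$ and $\tilde c_t=-\alpha$. The update subtracts $\alpha(1+y)\in[0,2\alpha]$ from a log-ratio lying in $[0,2\alpha]$. The new log-ratio has absolute value at most $2\alpha$, which proves the claim.

The steps are thus constant and negative, as Part 3 allows. A Taylor expansion gives, uniformly in $t$,

$$\hat Z_t=1-\alpha r+\tfrac12\alpha^2\bigl(1+O(r)\bigr)=1-\tfrac12r^2+O(r^3).$$

Lemma 1 gives $0\le K_{T+1}\le r^2/(1-r^2)$. Averaging (10), we find

$$\frac{\ell_0(\mathbf u)-\ell_{T+1}(\mathbf u)}{\sum_{t=0}^T\gamma_t}=\frac{B_T+K_{T+1}}{(T+1)\,\alpha r}=\frac12+O(r)+O\!\left(\frac1{T+1}\right).$$

Hence no constant larger than $1/2$ is valid in (6). Starting both losses at $T+1$ keeps them nonnegative throughout.

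## 5 Conclusion

The guarantees of Nock and Nielsen follow from a slope bound, the logarithm of the update, and the inequality between arithmetic and geometric means. The proof also explains why the steps are required to be monotone. The quantity that decreases is the unweighted loss plus the divergence of the weights divided by the size of the step. Enlarging the step cannot increase this quantity, whereas shrinking it can.
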